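# Diminishing Returns in Place of Partial Interference: Finite-Sample Inference for Bounded Outcomes in Randomized Saturation Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in randomized saturation designs usually assumes that treatment in one cluster has no effect on any other. This paper shows that, for bounded outcomes, a shape restriction can replace that assumption. Every unit may affect every other through an unknown network, provided that spillovers from outside a cluster have diminishing returns, that is, are submodular. We first prove a Hoeffding-type inequality, with an absolute constant, for the mean outcome at each saturation level. It gives finite-sample confidence intervals for the average effect of a cluster's own saturation, holding the other clusters at their realized treatments. We next obtain a finite-sample test of diminishing returns that maintains no assumption on interference. When levels are equally replicated and treated counts are proportional to saturation, its detection rate for a nonconcave average response is optimal up to an absolute constant. In the same designs, monotone spillovers cannot be tested at all without a restriction on interference. Finally, with a fixed number of levels, conventional standard errors remain asymptotically valid under diminishing returns if the influence of any single outside cluster is $o(1/\log K)$, where $K$ is the number of clusters.

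## 1 Introduction

A randomized saturation design assigns each cluster a treatment share and then selects that share of its units at random. Comparing untreated units across shares reveals spillovers (Hudgens and Halloran, 2008; Baird et al., 2018). Most of the theory for these designs rests on *partial interference*: outcomes in a cluster do not depend on treatment elsewhere (Sobel, 2006).

This assumption creates two difficulties. First, information and trade cross cluster boundaries, often along links that the researcher does not observe (Egger et al., 2022). Second, it changes what a rejection means. Liu, Shaikh and Zhong (2026) develop finite-sample tests of equal, bounded and monotone spillovers, together with an asymptotic test for average effects. They maintain partial interference and require outcomes to depend on peers only through the number treated. As they point out, their tests may reject because this exposure model is wrong. Checking the model first is no easy remedy, given the impossibility result of Gao et al. (2026) for specification tests.

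This paper replaces partial interference with a restriction that says nothing about who affects whom. We require outcomes to be bounded, and the effect of treating an outside unit to weakly decrease as more outside units are treated. Interference within a cluster is unrestricted. We show that the mean outcome among the $K_s$ clusters at saturation $s$ is then within

$$
\sqrt{60\log(2/\alpha)/K_s}+3/K_s
$$

of its target with probability at least $1-\alpha$, for outcomes in $[0,1]$. The bound does not depend on the network, the cluster sizes, or the number and sizes of the other arms. The target is the average outcome obtained by moving one cluster at a time to saturation $s$, with the others left as assigned. Under partial interference it is the usual average potential outcome.

We next treat diminishing returns as a null hypothesis. This null supplies the concentration needed to test it, so the test maintains only a known range for the outcomes. We show that its detection rate is optimal in equally replicated designs. Monotonicity behaves differently. Without a restriction on interference, no valid test of monotone spillovers has power above its level, and assuming monotonicity does not yield shrinking confidence intervals.

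Finally, we suppose in addition that no single outside cluster has much influence, although outside clusters may matter greatly in total. Conventional cluster-level standard errors are then asymptotically valid without adjustment.

The results have two limitations. The target is not the effect of treating the entire population. Also, the constant 60 is not optimized, so the finite-sample intervals are informative only with at least several hundred clusters per level, or in large unit-level experiments.

The paper makes three contributions. First, it gives finite-sample, root-$K_s$ inference on average effects with no sparsity, distance or exposure model. Tchetgen Tchetgen and VanderWeele (2012) and Rigdon and Hudgens (2015) obtain finite-sample intervals under partial interference. Sävje, Aronow and Hudgens (2021) allow an unknown interference graph, and our target is a cluster version of their assignment-conditional effect. Their rates require the graph to be sufficiently sparse, whereas ours may be complete. Other approaches use decay with observed distance (Leung, 2022), a random graph model (Li and Wager, 2022), or a conservative specification of the network (He and Tchetgen Tchetgen, 2026). Closest in spirit is Choi (2017), who replaces an exposure model with monotonicity and obtains one-sided bounds for a different target, the attributable effect.

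Second, the paper separates two shape hypotheses by whether they need an exposure model. Huang, Li and Toulis (2025) and Liu, Shaikh and Zhong (2026), the latter building on Zhong (2024), test ordered spillovers under a known exposure mapping. We show that some restriction on interference is indispensable for monotonicity in saturation designs, and that none is needed for diminishing returns. The latter property is also the premise of influence maximization (Kempe, Kleinberg and Tardos, 2003).

Third, we prove a new concentration inequality. We use exchangeable pairs as in Chatterjee (2007), and the fact that nonnegative submodular functions are self-bounding (Vondrák, 2010). These tools do not suffice on their own. The estimator is not submodular, its worst-case sensitivity is unbounded, and self-bounding outcomes can produce polynomial tails. The additional step is a sequential form of self-bounding, combined with a random subsample of clusters whose assignments are revealed first.

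Section 2 describes the setting. Section 3 gives the concentration inequality, Section 4 treats shape restrictions, and Section 5 gives the asymptotic result. Proofs are in the appendices.

## 2 Setup and Notation

There are $K\ge2$ clusters. Cluster $j$ has unit set $\mathcal I_j$ of size $n_j$, and $\mathcal I=\bigcup_j\mathcal I_j$. Potential outcomes are fixed, and all probabilities refer to the design.

### 2.1 Randomized saturation design

Let $\mathcal S=\{s_0<\dots<s_L\}\subset[0,1]$ be the saturation levels. The label vector $A=(A_1,\dots,A_K)$ is uniform among vectors having exactly $K_s\ge1$ entries equal to $s$, for each $s\in\mathcal S$. Given $A$, each cluster independently draws a uniform subset $D_j\subseteq\mathcal I_j$ of prespecified size $m_j(A_j)$ for treatment. Write $D=\bigcup_jD_j$ and $D_{-j}=D\setminus D_j$.

The analyst averages outcomes over a nonempty *reporting set* $U_j\subseteq\mathcal I_j$. It is chosen from $(A_j,D_j)$, possibly with auxiliary randomness that is independent across clusters. Examples are all untreated units, all treated units, the whole cluster, or a random focal sample of untreated units. Let $Z_j=(A_j,D_j,U_j)$, and let $\Pi_{j,s}$ be its law given $A_j=s$.

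### 2.2 Potential outcomes

Let $Y_i(S)$ be the outcome of unit $i$ when the treated set is $S\subseteq\mathcal I$. We observe $Z$ and $(Y_i(D))_{i\in\mathcal I}$. For a possible value $z_j=(a_j,d_j,u_j)$ of $Z_j$ and $S\subseteq\mathcal I\setminus\mathcal I_j$, define

$$
W_j(z_j,S)=\frac1{|u_j|}\sum_{i\in u_j}Y_i(d_j\cup S).
$$

A set function $f$ is *submodular* if $f(S\cup B)-f(S)\ge f(S'\cup B)-f(S')$ whenever $S\subseteq S'$ and $B\cap S'=\varnothing$. Equivalently, $f(S)+f(S')\ge f(S\cap S')+f(S\cup S')$ for all $S,S'$.

**Assumption 2.1 (Diminishing returns across clusters).** For every $j$ and $z_j$, the function $S\mapsto W_j(z_j,S)$ on subsets of $\mathcal I\setminus\mathcal I_j$ is submodular and takes values in $[0,1]$.

Averages of submodular functions are submodular, so it suffices that the condition hold unit by unit. Partial interference is the special case in which these functions are constant. Other examples, with unknown and unit-specific parameters, include the following when they take values in $[0,1]$:

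* linear spillovers with coefficients of either sign;
* a concave function of a nonnegatively weighted count of treated units;
* the best offer $\max_{k\in S}v_{ik}$ available from a treated unit, with $v_{ik}\ge0$ and $\max\varnothing=0$;
* the indicator that some treated unit has a directed path to $i$, as in a realized cascade.

### 2.3 Targets and null hypotheses

**Average responses.** Let $\mu_j(s,S)=\mathbb E\,W_j(\widetilde Z_j,S)$, where $\widetilde Z_j\sim\Pi_{j,s}$. The target and its estimator are

$$
\theta(s)=\frac1K\sum_{j=1}^K\mu_j(s,D_{-j}),
\qquad
\hat\theta(s)=\frac1{K_s}\sum_{j:A_j=s}W_j(Z_j,D_{-j}).
$$

The target averages over all $K$ clusters. It is random because it holds the outside treatments at their realized values.

Suppose $U_j$ consists of all untreated units, or of a uniform sample of them. Drawing $i$ uniformly from $U_j$ makes $(i,D_j)$ uniform over the pairs with $i\notin D_j$. Hence

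$$
\mu_j(s,S)=\frac1{n_j}\sum_{i\in\mathcal I_j}\mathbb E\,Y_i(B_i\cup S),\tag{1}
$$

where $B_i$ is a uniform $m_j(s)$-subset of $\mathcal I_j\setminus\{i\}$. Under the assumptions of Liu, Shaikh and Zhong (2026), $\theta(s)-\theta(s')$ is then their equally weighted average spillover effect. Other reporting sets give direct, total and overall effects.

**Diminishing returns.** The null $H_{\mathrm{DR}}$ states that, for every $i$, the function $S\mapsto Y_i(S)$ on subsets of $\mathcal I\setminus\{i\}$ is submodular with values in $[0,1]$.

**Monotonicity.** The null $H_{\mathrm M}$ states that the same functions are nondecreasing with values in $[0,1]$.

Both nulls concern untreated outcomes, and neither refers to clusters or to an exposure mapping.

## 3 Finite-Sample Inference for Average Effects

### 3.1 A motivating example

Take $K$ single-unit clusters numbered $1,\dots,K$, with levels $\{0,1\}$ and exactly half treated. Consider three populations.

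In the first, $Y_i(S)=\mathbf 1\{|S|>K/2\}$. Outcomes are bounded and monotone. Every observed outcome is zero, but treating any untreated unit would raise its outcome to one. Thus $\hat\theta(1)=0$ and $\theta(1)=1/2$, whatever the value of $K$.

In the second, $Y_i(S)=\max_{k\in S}v_{ik}$ with all $v_{ik}\in(0,1]$. Every unit interferes with every other. At any given assignment, however, at most one change of treatment can *lower* $Y_i$. A version of this bound on losses holds for all bounded submodular functions. There is no corresponding bound on gains, since many untreated units may have better offers.

The third population shows that a bound on losses is not enough. Following Graham and Sloane (1980), let $\mathcal C$ contain the $K/2$-subsets whose elements sum to $c$ modulo $K$. Choose $c$ so that $\mathbb P(D\in\mathcal C)\ge1/K$, and set $Y_i(S)=\mathbf 1\{S\notin\mathcal C\}$. Again, at most one change of treatment can lower $Y_i$. Yet $\hat\theta(1)=0$ and $\theta(1)=1/2$ with probability at least $1/K$.

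Submodularity excludes this behavior. Reveal the assignment one unit at a time. A unit whose treatment would be valuable at the end was at least as valuable when its turn came. Each such turn was a chance to realize a gain, and the realized gains have a bounded sum. It is therefore exponentially unlikely that many large gains remain available.

### 3.2 The concentration inequality

**Procedure 3.1 (Simultaneous confidence band).** Fix $\alpha\in(0,1)$.

1. Compute $\hat\theta(s)$ for each $s\in\mathcal S$.
2. Report the intervals $\hat\theta(s)\pm\epsilon_s(\alpha)$, where

$$
\epsilon_s(\alpha)=\sqrt{\frac{60\log\{2(L+1)/\alpha\}}{K_s}}+\frac3{K_s}.
$$

**Theorem 3.1 (Concentration without partial interference).** *Suppose Assumption 2.1 holds. For every $s\in\mathcal S$, $t>0$ and $\sigma\in\{-1,1\}$,*

$$
\mathbb P\Big\{\sigma\big(\hat\theta(s)-\theta(s)\big)\ge t+\frac3{K_s}\Big\}\le\exp\Big(-\frac{K_st^2}{60}\Big).
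$$

*Consequently, the intervals in Procedure 3.1 cover all the $\theta(s)$ simultaneously with probability at least $1-\alpha$.*

Under partial interference, Hoeffding (1963) gives the bound $\exp(-2K_st^2)$. Allowing arbitrary submodular spillovers across clusters therefore costs at most an absolute factor in width, about eleven with our constants.

The theorem also covers ordinary completely randomized experiments. Take $n_j=1$ and $\mathcal S=\{0,1\}$.

**Corollary 3.1 (Completely randomized experiments).** *Suppose $K_1$ of $K$ units are treated at random and $K_0=K-K_1$ are not. Suppose each outcome lies in $[0,1]$ and, for either value of own treatment, is submodular in the set of other treated units. With probability at least $1-\alpha$, the difference in means is within $\epsilon_0(\alpha)+\epsilon_1(\alpha)$ of*

$$
\frac1K\sum_{j=1}^K\{Y_j(D\cup\{j\})-Y_j(D\setminus\{j\})\}.
$$

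**Remark 3.1 (Why the target is conditional).** Fix a unit $i_0$, and compare the populations $Y_i\equiv0$ and $Y_i(S)=\mathbf 1\{i_0\in S\}$. Both satisfy Assumption 2.1, and they produce the same data whenever $i_0$ is untreated. Their values of $\mathbb E\theta(s)$ differ by at least $\mathbb P(i_0\in D)-1/K$. If that probability stays away from zero and one, no estimator of $\mathbb E\theta(s)$ is uniformly consistent.

**Remark 3.2 (Bounds on nonrandom effects).** Suppose (1) and $H_{\mathrm{DR}}$ hold, with $m_j(s)\ge m_j(s')$ for all $j$. Nesting the random subsets in (1) shows that $\tau_j(S)=\mu_j(s,S)-\mu_j(s',S)$ is nonincreasing in $S$. Hence

$$
\frac1K\sum_j\tau_j(\mathcal I\setminus\mathcal I_j)\ \le\ \theta(s)-\theta(s')\ \le\ \frac1K\sum_j\tau_j(\varnothing).
$$

A lower confidence limit therefore also applies to the average spillover when a cluster is the only one treated. An upper limit applies to the average spillover when everyone outside it is treated.

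**Remark 3.3 (Increasing and mixed returns).** Replacing $W_j$ by $1-W_j$ gives Theorem 3.1 under increasing returns. More generally, suppose $W_j=b_1W_j'-b_2W_j''$, where $b_1,b_2\ge0$ and both arrays satisfy Assumption 2.1. Linearity gives a valid band with half-widths $(b_1+b_2)\epsilon_s(\alpha/2)$. With $b_1=b_2=1$, this allows each unit to have either diminishing or increasing returns, without knowing which.

## 4 Multiple Saturation Levels and Shape Restrictions

Throughout this section, $L\ge2$, $s_L<1$, and $m_j(s)=sn_j$ for every $j$ and $s$. The reporting set consists of the untreated units.

### 4.1 Testing diminishing returns

The null $H_{\mathrm{DR}}$ has two consequences. It makes $s\mapsto\theta(s)$ concave at every assignment. It also implies Assumption 2.1, and therefore validates the band around $\theta$.

**Procedure 4.1 (Test of diminishing returns).**

1. Compute the band in Procedure 3.1.
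2. Reject $H_{\mathrm{DR}}$ if no concave function $c$ satisfies $|\hat\theta(s)-c(s)|\le\epsilon_s(\alpha)$ for all $s\in\mathcal S$.

The second step is a linear feasibility problem. We measure departures from the null by

$$
\Delta=\inf_{c\text{ concave}}\ \max_{s\in\mathcal S}|\theta(s)-c(s)|.
$$

**Theorem 4.1 (Validity and optimal detection rate).**

*(a) Validity. Under $H_{\mathrm{DR}}$, Procedure 4.1 rejects with probability at most $\alpha$.*

*For the remaining parts, suppose $K_s=M$ for all $s$, and write $\epsilon=\epsilon_s$.*

*(b) Power. For any population satisfying Assumption 2.1 and any $\beta\in(0,1)$, the rejection probability is at least $\mathbb P\{\Delta>\epsilon(\alpha)+\epsilon(\beta)\}-\beta$.*

*(c) Lower bound. Suppose $\alpha\le0.05$ and $M\ge\max\{100,\log((L-1)/\alpha)\}$. For every level-$\alpha$ test of $H_{\mathrm{DR}}$, there is a population with binary outcomes and partial interference such that*

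$$
\Delta\ge\frac1{12}\sqrt{\frac{\log\{(L-1)/\alpha\}}M}
$$

*and the test rejects with probability at most $2/3$.*

For power $3/4$, parts (b) and (c) match up to an absolute constant, jointly in $M$, $L$ and $\alpha$. The null populations used in (c) satisfy partial interference. Maintaining that assumption would therefore not improve the rate. The optimality concerns $\Delta$: the procedure does not target violations that leave the average response concave.

### 4.2 Monotone effects

The analogous result for monotonicity fails, and the bound on outcomes cannot simply be dropped.

**Theorem 4.2 (Limits of shape restrictions).**

*(a) Every level-$\alpha$ test of $H_{\mathrm M}$ rejects with probability at most $\alpha$ in every population with outcomes in $[0,1]$.*

*(b) Suppose an interval covers $\theta(s_L)-\theta(s_0)$ with probability at least $1-\alpha$ in every population satisfying $H_{\mathrm M}$. In the population $Y_i\equiv1/2$, its length is at least $1/2$ with probability at least $1-2\alpha$.*

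*(c) If the range restriction is removed from $H_{\mathrm{DR}}$, every level-$\alpha$ test of the resulting null rejects with probability at most $\alpha$ in every population.*

These statements use the fixed counts in both stages of the design. They are consistent with the monotonicity test of Liu, Shaikh and Zhong (2026), which maintains an exposure model. Assumption 2.1 can take the place of that model. By (1), $H_{\mathrm M}$ makes $\theta$ nondecreasing, so under Assumption 2.1 one may reject when the band contains no nondecreasing function.

## 5 Conventional Standard Errors as an Asymptotic Extension

We return to general treated counts and reporting sets. Fix $s\ne s'$, and let $\tau=\theta(s)-\theta(s')$ and $\hat\tau=\hat\theta(s)-\hat\theta(s')$. The Neyman variance estimator is

$$
\hat V=\hat S_s^2/K_s+\hat S_{s'}^2/K_{s'},
$$

where $\hat S_s^2$ is the sample variance of the observed $W_j$ at level $s$. Let $\eta_K$ be the largest value of $|W_j(z_j,S)-W_j(z_j,S')|$ over $j$, $z_j$, and sets $S,S'$ that differ within a single outside cluster.

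**Theorem 5.1 (Validity of conventional intervals).** *Consider a sequence of experiments satisfying Assumption 2.1, with $K\to\infty$ and $\mathcal S$ fixed. Suppose that:*

1. *$K_q/K\to\rho_q>0$ for every $q\in\mathcal S$;*
2. *$\eta_K\log K\to0$;*
3. *$\mathbb P(K\hat V\ge c)\to1$ for some $c>0$.*

*Then, for every $\alpha\in(0,1)$,*

$$
\liminf_{K\to\infty}\mathbb P\Big\{|\hat\tau-\tau|\le z_{1-\alpha/2}\sqrt{\hat V}\Big\}\ge1-\alpha,
$$

*where $z_{1-\alpha/2}$ is the standard normal quantile.*

Condition 2 concerns cluster means, so individual units may have strong ties to other clusters. It permits an influence of order $1/\log^2K$ between every pair of clusters. Under monotonicity alone, that would be far too large. Multiplying the first population in Section 3.1 by $\eta_K$ produces an error of $\eta_K/2$.

Some condition on single-cluster influence is needed. In the design of Section 3.1, pair the units and let each outcome equal the partner's treatment indicator. Assumption 2.1 holds and $\tau=0$, but $K\operatorname{Var}(\hat\tau)\to2$ while $K\hat V\to1$ in probability. Sävje, Aronow and Hudgens (2021) discuss such failures of conventional variance estimators. Theorem 3.1 still applies.

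## Appendix A. Proof of Theorem 3.1

Fix $s$ and write $M=K_s$. For $j\ne k$, obtain $Z^{jk}$ from $Z$ by exchanging the labels of clusters $j$ and $k$ and independently redrawing their treated and reporting sets. The pair $(Z,Z^{jk})$ is exchangeable.

Call $(F_r)_{r=1}^K$ an *admissible family* if

$$
F_r(z)=w_r(z_r)f_r(z_r,d_{-r}),
$$

where $w_r\in[0,1]$, each $f_r(z_r,\cdot)$ is submodular with values in $[0,1]$, and $\sum_rw_r(Z_r)=M$ almost surely. Under Assumption 2.1, both

$$
h_r(z)=\mathbf 1\{a_r=s\}W_r(z_r,d_{-r})
\quad\text{and}\quad
\bar h_r(z)=\frac MK\,\mu_r(s,d_{-r})
$$

are admissible. The quantity to be bounded is

$$
T=\sum_rh_r(Z)-\sum_r\bar h_r(Z)=M\{\hat\theta(s)-\theta(s)\}.
$$

### A.1 Two auxiliary lemmas

The first lemma bounds losses by quantities that can be computed sequentially. The second uses this property to bound gains.

**Lemma A.1 (Sequential self-bounding).** *Let $f$ be submodular with values in $[0,1]$ on the subsets of a finite set $E$, partitioned into blocks $E_1,\dots,E_q$. There are functions $g_b(S)\in[0,1]$, each depending only on $S\cap(E_1\cup\dots\cup E_b)$, such that for all $S,S'\subseteq E$,*

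$$
\sum_{b=1}^qg_b(S)\le2,
\qquad
f(S)-f(S')\le\sum_{b:\,S\cap E_b\ne S'\cap E_b}g_b(S).
$$

*Proof.* Let $S_{<b}=S\cap(E_1\cup\dots\cup E_{b-1})$, and define

$$
g_b^+(S)=\max_{B\subseteq S\cap E_b}\{f(S_{<b}\cup B)-f(S_{<b})\}\ge0.
$$

Let $B_b$ attain the maximum. Since $B_1\cup\dots\cup B_{b-1}\subseteq S_{<b}$, submodularity gives

$$
g_b^+(S)\le f(B_1\cup\dots\cup B_b)-f(B_1\cup\dots\cup B_{b-1}).
$$

These bounds telescope, so $\sum_bg_b^+(S)\le1$. Let $g_b^-(S)$ be the same construction applied to the submodular function $B\mapsto f(E\setminus B)$ at the set $E\setminus S$. Then $\sum_bg_b^-(S)\le1$ as well.

Let $\mathcal B$ index the blocks on which $S$ and $S'$ differ. By submodularity,

$$
f(S)-f(S')\le\{f(S)-f(S\cap S')\}+\{f(S)-f(S\cup S')\}.
$$

Pass from $S\cap S'$ to $S$ by adding the sets $(S\setminus S')\cap E_b$ in increasing order of $b\in\mathcal B$. Just before step $b$, the current set contains $S_{<b}$. The increment is therefore at most $g_b^+(S)$, and the first brace is at most $\sum_{b\in\mathcal B}g_b^+(S)$. Taking complements bounds the second brace by $\sum_{b\in\mathcal B}g_b^-(S)$. Since $f(S)-f(S')\le1$, we may take $g_b=\min\{1,g_b^++g_b^-\}$. ∎

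For an admissible family, apply the lemma to each $f_r(Z_r,\cdot)$, using the other clusters as blocks. Denote the resulting bounds by $g_{rk}(Z)$, and put $G_k=\sum_{r\ne k}w_r(Z_r)g_{rk}(Z)$. Then

$$
\sum_kG_k\le2M,
\qquad
\sum_{r\notin\{j,k\}}\{F_r(Z)-F_r(Z^{jk})\}\le G_j+G_k.\tag{2}
$$

**Lemma A.2 (Exponential bound on gains).** *For an admissible family and $0\le\lambda\le1/30$, define*

$$
\delta_r^{jk}=\{F_r(Z^{jk})-F_r(Z)\}_+,
\qquad
V^{jk}=\sum_{r\notin\{j,k\}}\delta_r^{jk},
$$

$$
Q=\frac1K\sum_{j\ne k}\mathbb E\big[1-e^{-\lambda V^{jk}}\,\big|\,Z\big],
$$

*where the sum is over ordered pairs. Then $\mathbb E\exp(2Q/9)\le\exp(3.2\lambda M)$.*

*Proof. Step 1: independent blocks.* Fix a set $R$ of clusters and a matching $\mathcal P$ consisting of $\lfloor K/2\rfloor$ disjoint pairs of clusters. Let $P_1,\dots,P_q$ be the pairs that do not meet $R$. Let $\mathcal G$ record $Z_r$ for every cluster outside these pairs, together with the unordered pair of labels in each $P_b$. Given $\mathcal G$, the blocks $Z_{P_1},\dots,Z_{P_q}$ are independent. Each receives its two labels in random order, followed by the second-stage draws.

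For $r\in R$, the weight $w_r(Z_r)$ is fixed by $\mathcal G$. Moreover, $f_r(Z_r,D_{-r})$ is a fixed submodular function of the treated set in $P_1\cup\dots\cup P_q$. Apply Lemma A.1 with these pairs as blocks, obtaining $g_{rb}$, and set $\xi_b=\sum_{r\in R}w_r(Z_r)g_{rb}$. Given $\mathcal G$, $\xi_b$ depends only on the first $b$ blocks, and

$$
\sum_b\xi_b\le2\sum_{r\in R}w_r(Z_r).
$$

*Step 2: a supermartingale.* Let

$$
p_b=\mathbb E[1-e^{-\xi_b}\mid\mathcal G,Z_{P_1},\dots,Z_{P_{b-1}}].
$$

Since $e^{p_b}(1-p_b)\le1$, iterated expectations give $\mathbb E\exp\{\sum_b(p_b-\xi_b)\}\le1$.

Write $P_b=\{j,k\}$. Obtain $Z^*$ from $Z$ by redrawing block $b$ from its law given $\mathcal G$. Because $\xi_b$ does not depend on later blocks, $p_b=\mathbb E[1-e^{-\xi_b(Z^*)}\mid Z]$. Lemma A.1, applied at $Z^*$, gives

$$
\xi_b(Z^*)\ge\sum_{r\in R}\{F_r(Z^*)-F_r(Z)\}_+.
$$

With probability $1/2$ the redraw exchanges the labels, in which case $Z^*$ has the conditional law of $Z^{jk}$. It follows that $\mathbb E\exp X_{\mathcal P,R}(Z)\le1$, where

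$$
X_{\mathcal P,R}(Z)=\frac12\sum_{\{j,k\}\in\mathcal P}\mathbf 1\{j,k\notin R\}\,
\mathbb E\Big[1-\exp\Big(-\sum_{r\in R}\delta_r^{jk}\Big)\Big|\,Z\Big]-2\sum_{r\in R}w_r(Z_r).
$$

*Step 3: averaging.* Independently of everything else, draw $\mathcal P$ uniformly and include each cluster in $R$ independently with probability $\rho=1.6\lambda$. A given pair belongs to $\mathcal P$ with probability at least $1/K$, and avoids $R$ with probability $(1-\rho)^2\ge8/9$.

For $x\in[0,1]$, we have $1.6(1-e^{-x})\ge x$. Thus, given $j,k\notin R$,

$$
\mathbb E_R\exp\Big(-\sum_{r\in R}\delta_r^{jk}\Big)
=\prod_{r\notin\{j,k\}}\big\{1-\rho(1-e^{-\delta_r^{jk}})\big\}\le e^{-\lambda V^{jk}}.
$$

Each unordered pair appears twice in $Q$, so

$$
\mathbb E_{\mathcal P,R}X_{\mathcal P,R}(Z)\ge\frac{(1-\rho)^2}4Q-2\rho M\ge\frac29Q-3.2\lambda M.
$$

By Jensen's inequality and Step 2, $\mathbb E\exp\{\mathbb E_{\mathcal P,R}X_{\mathcal P,R}(Z)\}\le1$. The result follows. ∎

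### A.2 Proof of the theorem

*Step 1: an exchangeable-pair inequality.* Write $T=K^{-1}\sum_{j,k}T_{jk}$, where

$$
T_{jk}=\mathbf 1\{A_j=s\}W_j(Z_j,D_{-j})-\mathbf 1\{A_k=s\}\mu_j(s,D_{-j}).
$$

The terms with $j=k$ contribute at most one in absolute value.

For $j\ne k$, let $Z'=Z^{jk}$, $a=\mathbf 1\{A_j=s\}$ and $a'=\mathbf 1\{A_k=s\}=\mathbf 1\{A_j'=s\}$. When $a'=1$, $Z_j'$ is a fresh draw from $\Pi_{j,s}$. For any real function $H$, therefore,

$$
\mathbb E[T_{jk}H(Z)]=\mathbb E[aW_j(Z_j,D_{-j})H(Z)]-\mathbb E[a'W_j(Z_j',D_{-j})H(Z)].
$$

Exchanging $Z$ and $Z'$ in the second term gives

$$
\begin{aligned}
\mathbb E[T_{jk}H(Z)]={}&\mathbb E\big[a\{W_j(Z_j,D_{-j})-W_j(Z_j,D'_{-j})\}H(Z)\big]\\
&+\mathbb E\big[aW_j(Z_j,D'_{-j})\{H(Z)-H(Z')\}\big].
\end{aligned}\tag{3}
$$

Exchanging them in the first term instead gives

$$
\begin{aligned}
-\mathbb E[T_{jk}H(Z)]={}&\mathbb E\big[a'\{\mu_j(s,D_{-j})-\mu_j(s,D'_{-j})\}H(Z)\big]\\
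&+\mathbb E\big[a'W_j(Z_j',D'_{-j})\{H(Z)-H(Z')\}\big].
\end{aligned}\tag{4}
$$

In the first line of (4) we integrated out $Z_j'$, which is independent of $Z_k'$ given $Z$.

The sets $D_{-j}$ and $D'_{-j}$ differ only in cluster $k$. By Lemma A.1, the difference in the first line of either identity is at most a nonnegative function of $Z$, and these functions sum over $k$ to at most two for each $j$. Hence, for $H\ge0$ and $\sigma\in\{-1,1\}$,

$$
\mathbb E[\sigma TH(Z)]\le3\,\mathbb EH(Z)+\frac1K\sum_{j\ne k}\mathbb E\big[\mathbf 1\{A_j=s\}\{H(Z)-H(Z^{jk})\}_+\big].\tag{5}
$$

For $\sigma=-1$, we have interchanged the names of $j$ and $k$ in the last sum.

*Step 2: the increments.* Fix $\sigma$ and write $\sigma T=\sum_rF_r^+-\sum_rF_r^-$, where $(F^+,F^-)$ is $(h,\bar h)$ or $(\bar h,h)$. Construct $G_k$ from $F^+$, and construct $V^{jk}$ and $Q$ from $F^-$. The four terms with $r\in\{j,k\}$ each change by at most one, so (2) gives

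$$
\sigma T(Z)-\sigma T(Z^{jk})\le4+G_j+G_k+V^{jk}.
$$

Take $H=e^{\lambda\sigma T}$ with $0\le\lambda\le1/30$. For $x,y\ge0$, we have $1-e^{-x-y}\le x+1-e^{-y}$. Therefore

$$
\{H(Z)-H(Z^{jk})\}_+\le H(Z)\big\{\lambda(4+G_j+G_k)+1-e^{-\lambda V^{jk}}\big\}.
$$

Exactly $M$ clusters have label $s$, and $M\le K$, so (2) also gives

$$
\frac1K\sum_{j\ne k}\mathbf 1\{A_j=s\}(4+G_j+G_k)\le4M+2M+2M=8M.
$$

Let $\psi(\lambda)=\log\mathbb Ee^{\lambda\sigma T}$, and let $\nu$ have density $e^{\lambda\sigma T-\psi(\lambda)}$ with respect to the design. Dividing (5) by $\mathbb EH$ yields

$$
\psi'(\lambda)\le3+8\lambda M+\mathbb E_\nu Q.\tag{6}
$$

*Step 3: the gains.* The relative entropy of $\nu$ with respect to the design is $\lambda\psi'-\psi$. Jensen's inequality gives $\mathbb E_\nu X\le\lambda\psi'-\psi+\log\mathbb Ee^X$ for any $X$. Taking $X=2Q/9$ and using Lemma A.2,

$$
\mathbb E_\nu Q\le4.5(\lambda\psi'-\psi)+14.4\lambda M.
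$$

Set $\phi(\lambda)=\psi(\lambda)-3\lambda$. Substitution in (6) gives $(1-4.5\lambda)\phi'+4.5\phi\le22.4M\lambda$, or equivalently

$$
\Big(\frac{\phi(\lambda)}{1-4.5\lambda}\Big)'\le\frac{22.4M\lambda}{(1-4.5\lambda)^2}.
$$

Since $\phi(0)=0$, integration gives

$$
\phi(\lambda)\le\frac{11.2M\lambda^2}{1-4.5\lambda}\le15M\lambda^2,\qquad0\le\lambda\le1/30.
$$

For $t\le1$, Markov's inequality with $\lambda=t/30$ yields

$$
\mathbb P(\sigma T\ge3+Mt)\le\exp(-\lambda Mt+15M\lambda^2)=\exp(-Mt^2/60).
$$

For $t>1$ the event is impossible, because $|T|\le M$. A union bound over levels and signs proves the coverage statement. ∎

## Appendix B. Proofs for the Shape Restrictions

### B.1 Proof of Theorem 4.1

*(a)* The reporting sets contain only untreated units, so $H_{\mathrm{DR}}$ implies Assumption 2.1.

Fix $i\in\mathcal I_j$ and an outside set $S$. Order $\mathcal I_j\setminus\{i\}$ uniformly at random, let $B_m$ contain the first $m$ units, and put $\gamma(m)=\mathbb EY_i(B_m\cup S)$. If $m\ge1$ and $k$ is the $(m+1)$st unit, submodularity gives

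$$
Y_i(B_m\cup\{k\}\cup S)-Y_i(B_m\cup S)\le Y_i(B_{m-1}\cup\{k\}\cup S)-Y_i(B_{m-1}\cup S).
$$

The set $B_{m-1}\cup\{k\}$ is a uniform $m$-subset. Taking expectations gives $\gamma(m+1)-\gamma(m)\le\gamma(m)-\gamma(m-1)$. By (1) and $m_j(s)=sn_j$, the function $\theta$ is concave at every assignment. Rejection thus requires the band to miss $\theta$, which has probability at most $\alpha$.

*(b)* With probability at least $1-\beta$, we have $\max_s|\hat\theta(s)-\theta(s)|\le\epsilon(\beta)$. On this event, nonrejection implies $\Delta\le\epsilon(\alpha)+\epsilon(\beta)$ by the triangle inequality.

*(c)* We use the standard second-moment argument. Set

$$
\delta=\sqrt{\log\{(L-1)/\alpha\}/(8M)}\le1/2.
$$

Draw independent uniform variables $\omega_1,\dots,\omega_K$ on $[0,1]$. In the null population, every unit of cluster $j$ has the constant outcome $\mathbf 1\{\omega_j\le1/2\}$. For the alternative, also draw $\ell$ uniformly from $\{1,\dots,L-1\}$ and set

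$$
Y_i(S)=\mathbf 1\big\{\omega_j\le1/2-\delta\,\mathbf 1\{|S\cap\mathcal I_j|=s_\ell n_j\}\big\},\qquad i\in\mathcal I_j.
$$

Let $\Lambda$ be the likelihood ratio of the alternative mixture to the null mixture. Given $Z$ and $\ell$, the cluster outcomes are independent Bernoulli variables, and different values of $\ell$ alter disjoint sets of $M$ clusters. Therefore

$$
\mathbb E_0\Lambda^2\le1+\frac{(1+4\delta^2)^M}{L-1}\le1+\alpha^{-1/2}.
$$

Every null population satisfies $H_{\mathrm{DR}}$. By Cauchy–Schwarz, the average power of a level-$\alpha$ test is at most $(\alpha+\sqrt\alpha)^{1/2}<0.53$.

Let $p$ be the fraction of clusters with $\omega_j\in(1/2-\delta,1/2]$. In the alternative population, $\theta(s_\ell)=\theta(s_0)-p=\theta(s_L)-p$, so $\Delta\ge p/2$. Since $K\ge3M$, $M\ge100$ and $\alpha\le0.05$, we have $K\delta\ge18$. The binomial Chernoff bound gives $\mathbb P(p<\delta/2)\le e^{-K\delta/8}<0.11$.

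Some realized population therefore has $\Delta\ge\delta/4$ and power at most $0.53/0.89<2/3$. The claim follows because $4\sqrt8<12$. ∎

### B.2 Proof of Theorem 4.2

Let $\mathcal D$ be the support of $D$. No member of $\mathcal D$ strictly contains another. Indeed, if $d\subseteq d'$, their labels satisfy $a_j\le a_j'$ for all $j$. The label sums are equal, so $a=a'$ and hence $d=d'$.

*(a)* Given any population with outcomes in $[0,1]$, define

$$
Y_i^*(S)=\max\{Y_i(d):d\in\mathcal D,\ d\subseteq S\},\qquad\max\varnothing=0.
$$

This population satisfies $H_{\mathrm M}$ and agrees with $Y$ on $\mathcal D$. The two populations generate the same distribution of data.

*(b)* Let $Y_i^*(S)$ equal $1/2$ on $\mathcal D$, one on strict supersets of members of $\mathcal D$, and zero elsewhere. This population is monotone and generates the same data as $Y_i\equiv1/2$.

Raising one cluster's saturation produces a strict superset of a member of $\mathcal D$. Lowering it produces a strict subset of a member, on which $Y_i^*=0$. Hence, under $Y^*$,

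$$
\theta(s_L)-\theta(s_0)=1-\frac{K_{s_0}+K_{s_L}}{2K}\ge\frac12.
$$

The contrast is zero in the constant population. The interval must contain both values with probability at least $1-2\alpha$.

*(c)* The function $u(S)=\sum_j|S\cap\mathcal I_j|/n_j$ has the constant value $u_0=\sum_ssK_s$ on $\mathcal D$. The mixed second difference of $\{u(S)-u_0\}^2$, for two distinct units in clusters $j$ and $k$, is $2/(n_jn_k)>0$. A set function is submodular exactly when all its mixed second differences are nonpositive. Thus $Y_i(S)-C\{u(S)-u_0\}^2$ is submodular for sufficiently large $C$, and it agrees with $Y_i$ on $\mathcal D$. ∎

## Appendix C. Proof of Theorem 5.1

We use two published results.

The first is the self-bounding inequality of McDiarmid and Reed (2006). Let $X\ge0$ be a function of independent variables, and let $X_k$ be its infimum over the $k$th variable. If $X-X_k\le1$ for all $k$ and $\sum_k(X-X_k)\le b$, then

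$$
\mathbb P(|X-\mathbb EX|\ge t)\le2\exp\{-t^2/(2b+2t/3)\}.\tag{7}
$$

The second is the finite-population central limit theorem (Li and Ding, 2017). Consider complete randomization with positive limiting arm shares $\rho_q$ and fixed, uniformly bounded potential outcomes. Suppose the population variances at $s$, at $s'$, and of their difference converge to $\sigma_s^2$, $\sigma_{s'}^2$ and $\sigma_\tau^2$. Put $\sigma^2=\sigma_s^2/\rho_s+\sigma_{s'}^2/\rho_{s'}$. Then $\sqrt K$ times the error of the difference in means converges to $N(0,\sigma^2-\sigma_\tau^2)$, and $K\hat V\to\sigma^2$ in probability.

Call an event *negligible* if its probability decays faster than every power of $K$. All integrands in Step 2 are bounded by a fixed power of $K$, so negligible events contribute $o(1)$. We may enlarge $\eta_K$ to make it positive.

*Step 1: a comparison experiment.* Let $\mathbb P^\circ$ assign labels independently with probabilities $K_q/K$, keeping the second stage unchanged. The actual design is $\mathbb P^\circ$ conditioned on the label counts. These counts are the mode of their multinomial law, so they have probability at least $(K+1)^{-(L+1)}$.

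Define

$$
W_j^0(z_j)=\mathbb E^\circ W_j(z_j,D_{-j}),\qquad e_j(z_j,S)=W_j(z_j,S)-W_j^0(z_j).
$$

The array $W^0$ satisfies partial interference. By Lemma A.1, (7) applies under $\mathbb P^\circ$ to $W_j(z_j,D_{-j})/\eta_K$ with $b=2/\eta_K$. Put $\delta_K=(\eta_K\log K)^{1/4}\to0$. For large $K$,

$$
\mathbb P\Big\{\max_j|e_j(Z_j,D_{-j})|>\delta_K\Big\}\le2K(K+1)^{L+1}\exp\{-\delta_K^2/(5\eta_K)\}.\tag{8}
$$

This event is negligible, because $\delta_K^2/\eta_K=\log K/\sqrt{\eta_K\log K}$.

*Step 2: the remainder.* Let $T$ be as in Appendix A, let $T^0$ be its counterpart for $W^0$, and put $H=T-T^0$. We show that $\mathbb EH^2=o(K)$.

Identity (3) holds for any real array. Apply it to $e$ with this function $H$ and sum over $j,k$:

$$
\mathbb EH^2=\mathbb E[BH]+\frac1K\sum_{j\ne k}\mathbb E\big[\mathbf 1\{A_j=s\}\,e_j(Z_j,D^{jk}_{-j})\{H(Z)-H(Z^{jk})\}\big].\tag{9}
$$

Here $B=B(Z)$ is the sum of the diagonal contribution, which lies in $[-2,2]$, and

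$$
\frac1K\sum_{j\ne k}\mathbf 1\{A_j=s\}\,\mathbb E\big[W_j(Z_j,D_{-j})-W_j(Z_j,D_{-j}^{jk})\,\big|\,Z\big].
$$

Lemma A.1 gives $B\le4$. Using the constant function one in (3) shows that $\mathbb EB=\mathbb ET-\mathbb ET^0$. Using it in (5) shows that $|\mathbb ET|\le3$ and $|\mathbb ET^0|\le3$. Hence $\mathbb E|B|=2\mathbb EB_+-\mathbb EB\le14$. By Theorem 3.1, applied to $W$ and $W^0$, the event $|H|>K^{2/3}$ is negligible. Thus $\mathbb E[BH]=O(K^{2/3})$.

For any admissible family, exchangeability and (2) give

$$
\frac1K\sum_{j\ne k}\mathbb E\Big|\sum_r\{F_r(Z)-F_r(Z^{jk})\}\Big|
\le\frac2K\sum_{j\ne k}\mathbb E(2+G_j+G_k)\le12K.
$$

The function $H$ is a signed sum of four admissible families. Outside the event in (8), $|e_j(Z_j,D_{-j}^{jk})|\le\delta_K+\eta_K$. The last term in (9) is therefore at most $48(\delta_K+\eta_K)K+o(1)$, and $\mathbb EH^2=o(K)$.

The same argument applies at $s'$. With a superscript zero denoting the comparison experiment, we obtain

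$$
\hat\tau-\tau=\hat\tau^0-\tau^0+o_p(K^{-1/2}),\qquad K\hat V=K\hat V^0+o_p(1).\tag{10}
$$

The second statement follows from (8) and boundedness.

*Step 3: the limit.* This step follows the decomposition of Liu, Shaikh and Zhong (2026) into within-cluster sampling and label randomization. Before assigning labels, independently draw $X_j(q)=W_j^0(\widetilde Z_{j,q})$ with $\widetilde Z_{j,q}\sim\Pi_{j,q}$. The comparison experiment is then a completely randomized experiment with potential outcomes $X$. Let $X_j^\tau=X_j(s)-X_j(s')$, and let $\bar X^\tau$ be its average over $j$. Then $\mathbb E\bar X^\tau=\tau^0$.

The variables are bounded and independent. Every subsequence therefore has a further subsequence along which the three population variances converge in probability to constants $\sigma_s^2,\sigma_{s'}^2,\sigma_\tau^2$, and

$$
K^{-1}\sum_j\operatorname{Var}(X_j^\tau)\to v\le\sigma_\tau^2.
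$$

Along this subsequence, the Lindeberg theorem gives $\sqrt K(\bar X^\tau-\tau^0)\Rightarrow N(0,v)$. Given $X$, the law of $\sqrt K(\hat\tau^0-\bar X^\tau)$ converges in probability to $N(0,\sigma^2-\sigma_\tau^2)$. Iterating expectations of characteristic functions and using (10),

$$
\sqrt K(\hat\tau-\tau)\Rightarrow N(0,\sigma^2-\sigma_\tau^2+v),\qquad K\hat V\xrightarrow{p}\sigma^2\ge c.
$$

The studentized error thus has a centered normal limit with variance at most one. Since the initial subsequence was arbitrary, the coverage bound follows. ∎
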